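\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Pcal}{P^{\mathrm{cal}}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\rmd}{\mathrm{d}}

\title{Exact Federated Conformal Prediction under Label Shift\\
by Deleting One Calibration Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated conformal prediction lets an agent calibrate its prediction sets on the data of other agents. The pooled data are not identically distributed, so the classical exact weights involve a sum over all permutations. Plassier et al.\ (2023) avoid this sum under label shift by discarding half of the $N$ calibration points. Their coverage error is $O(\log N/N)$ when all agents are large, but it need not vanish when many are small. We show that discarding one suitably drawn point gives coverage exactly $1-\alpha$. This holds for all local sample sizes and all likelihood ratios, and the sets approach the oracle set at the pooled rate. With estimated ratios bounded by $B$, a variant has error at most $\mathrm{R}+B/(2N)$, where $\mathrm{R}$ is the total variation error of the weights. The constant $1/2$ is optimal among consistent predictors that do not know the agents' individual distributions. A sample of held-out labels removes both terms. We also give a one-round differentially private protocol whose noise changes the coverage by an exponentially small amount.
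\end{abstract}

\section{Introduction}

\textbf{Federated learning} deals with data that stay with the agents who collected them. The agents differ in their sample sizes and in their distributions. An agent with few data should be able to use the data of the others to quantify its uncertainty, with a guarantee that holds for its own distribution.

\textbf{Conformal prediction} turns a non-conformity score into a prediction set. For exchangeable data its smoothed version has coverage exactly $1-\alpha$ \citep{vovk2005}. \citet{tibshirani2019} extend conformal validity to independent points with different laws, but their general weights sum over all permutations of the sample.

\citet{plassier2023} obtain a tractable federated method under label shift. They draw a multinomial subsample of at most half of the calibration data, which imitates an i.i.d.\ sample, and weight it by estimated likelihood ratios. Their main coverage result (Theorem~2.4, or Theorem~2.2 for exact ratios) is
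\begin{equation}\label{eq:old}
\bigl|\text{coverage}-(1-\alpha)\bigr|
\le \mathrm{R}+\frac{6+36B^2}{N}
+\frac{2\log N}{N}\Bigl(3B^2\vee 7\sum_{i:\,N^i<12\log N}\sqrt{N^i}\Bigr).
\end{equation}
Here agent $i$ holds $N^i$ of the $N$ calibration points, $B\ge1$ bounds the normalized ratios, and $\mathrm{R}$ measures their error. The bound is vacuous when a fixed fraction of the data belongs to agents of bounded size. Section~\ref{sec:example} shows that the method itself can then be biased. \citet{plassier2024} keep all the data, but their bound on the coverage error is of order $\sqrt{\log N/N}$. We show that there is no need to choose between accurate coverage and using nearly all the data.

\paragraph{Setup.}
There are $n$ agents, and the points of agent $i$ have law $P^i$ on $\mathcal X\times\Y$. We list all calibration points as $Z_k=(X_k,Y_k)$, $k\in[N]$, and write $P_k$ for the law of $Z_k$. With $\pi_i=N^i/N$, the pooled law is
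\[
\Pcal=\sum_{i=1}^n\pi_iP^i=\frac1N\sum_{k=1}^NP_k .
\]
The target agent, which may hold no calibration point at all, receives a test point $Z^\star=(X^\star,Y^\star)\sim P^\star$. We condition on the training data, so the score $V:\mathcal X\times\Y\to\mathbb R$ is a fixed measurable function. The level $\alpha\in(0,1)$ is fixed.

Our \textbf{contributions} are the following.
\begin{itemize}
\item With known distributions, deleting one calibration point replaces the right-hand side of \eqref{eq:old} by zero (Theorem~\ref{thm:exact}). Label shift and bounded ratios are not needed. The set is within $8\sqrt{(1+\chi^2(P^\star\|\Pcal))/N}$ of the oracle set (Theorem~\ref{thm:oracle}).
\item With estimated ratios, the right-hand side of \eqref{eq:old} becomes $\mathrm{R}+B/(2N)$ (Theorem~\ref{thm:approx}). A matching lower bound holds for every consistent predictor that knows only the target and pooled label distributions (Theorem~\ref{thm:lower}). If the target has labels that were not used for training, we obtain zero error with all distributions unknown (Theorem~\ref{thm:emp}).
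\item The deletion method can be run privately in one communication round, with no assumption on the score distribution (Section~\ref{sec:private} and Theorem~\ref{thm:private}).
\end{itemize}

\paragraph{Related Works.}
Weighted conformal prediction with one i.i.d.\ source is developed by \citet{tibshirani2019} and, for label shift, by \citet{podkopaev2021}; see also \citet{harrison2012}. The total variation argument for estimated weights is due to \citet{lei2021}. For several sources, \citet{lu2023} obtain an error of order $n/N$ when the target is a particular mixture of the agents. \citet{ying2026} bound the undercoverage of the pooled weighted set by the total variation distance between the shuffled sample and an i.i.d.\ one. \citet{vejling2026} give personalized guarantees that are asymptotic in the local sample sizes.

Under label shift one can also treat the classes as groups. For a known target label law and class counts $N_y$, \citet[Theorem~4.1]{bb2024} prove coverage at least $1-\alpha-\max_{y:N_y>0}P^\star_Y(y)/N_y$. They lose a further $1/(m+1)$ when this law is estimated from $m$ labels. Lowering $\alpha$ restores conservative validity; see also \citet{bdb2026}. Their proof replaces a calibration point by the test point within its group, and it is the closest precursor of ours. It uses weights that are constant on each group of identically distributed points. We allow the weights to vary within an agent, and we make the replacement a step of the method. This is what yields an equality.

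Exact coverage alone is easy to obtain. The target can calibrate on its own data, which forgoes pooling. One can also calibrate each class separately \citep{vovk2005}, which estimates a different oracle set. We therefore prove accuracy bounds together with coverage.

Our tools have earlier sources. The replacement step is the size-bias coupling for a sum of independent variables \citep{goldstein1996}, which also underlies conditional importance resampling \citep{andrieu2010,domke2019}. The mixture weights are the balance heuristic of \citet{veach1995}. A different random swap is used in conformal prediction by \citet{barber2023}. The lower bound uses a Ramsey reduction to rank-based rules, as in \citet{alon2019}. The private protocol uses the dyadic histograms of \citet{dwork2010}, which \citet{pillutla2021} apply to federated quantiles. Conservative private conformal sets for exchangeable data are due to \citet{angelopoulos2022}.

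\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, $V_k=V(Z_k)$ and $V^\star=V(Z^\star)$. The $\beta$-quantile of a distribution $\mu$ is $Q_\beta(\mu)$. The coverage of a predictor $\C$ is $\cov(\C)=\PP(Y^\star\in\C(X^\star))$, where the probability includes the calibration data and all auxiliary randomness. The variables $U,U'$ are uniform on $[0,1]$, independent of each other and of the data.

\section{Exact Conformal Prediction for Heterogeneous Agents}\label{sec:main}

\paragraph{Known distributions.}
We use two assumptions. The first is in force throughout, and the second only where it is stated.

\medskip\noindent\textbf{H1.} The points $Z_1,\dots,Z_N,Z^\star$ are independent,\footnote{\citet{plassier2023} write ``pairwise independent'', but their proofs factorize the joint density, which is mutual independence.} and $P^\star\ll\Pcal$.

\medskip\noindent\textbf{H2} (label shift). The set $\Y$ is finite, and all agents, including the target, share the conditional law $P_{X|Y}$.

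\medskip
Define
\[
w=\frac{\rmd P^\star}{\rmd\Pcal},\qquad
\kappa_k=\frac1N\,\frac{\rmd P_k}{\rmd\Pcal}\quad(k\in[N]),
\]
with versions such that $w$ is finite and nonnegative and $\kappa(z)=(\kappa_k(z))_{k\in[N]}$ is a probability vector for every $z$. For a candidate $z=(x,y)$, let $J(z)\in[N]$ be the index drawn from $\kappa(z)$ by inverse transform of $U'$. This is the point that we delete.

Under H2, both $w$ and $\kappa$ depend on the label only, and $w(y)=P_Y^\star(y)/\Pcal_Y(y)$. The deletion rule is then simple. For the candidate label $y$, choose agent $i$ with probability $\pi_iP^i_Y(y)/\Pcal_Y(y)$, and delete one of its points uniformly at random.

Let $h(t,v)=\ind{t>v}+U\,\ind{t=v}$, and set
\begin{equation}\label{eq:stat}
\begin{gathered}
\xi_k(z)=w(Z_k)\bigl[h(V_k,V(z))-\alpha\bigr],\\
S(z)=w(z)(U-\alpha)+\sum_{k=1}^N\xi_k(z),\qquad
T(z)=S(z)-\xi_{J(z)}(z).
\end{gathered}
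\end{equation}
Our prediction set is
\[
\C_\alpha(x)=\{y\in\Y:\ T(x,y)>0\}.
\]
It is the usual smoothed weighted conformal set, computed from the $N-1$ remaining points. Let $\C^+_\alpha$ be the set obtained by replacing $U$ with $1$. When $w(z)>0$, it accepts $z$ if and only if
\[
V(z)\le Q_{1-\alpha}(\mu_z),\qquad
\mu_z\propto w(z)\delta_{+\infty}+\sum_{k\ne J(z)}w(Z_k)\delta_{V_k}.
\]
Finally, put $B_N=\E\max_{k\in[N]}w(Z_k)\le\|w\|_\infty$.

\begin{theorem}\label{thm:exact}
Assume H1. Then
\[
\cov(\C_\alpha)=1-\alpha .
\]
Moreover $\cov(\C_\alpha^+)\ge1-\alpha$. If $V_1,\dots,V_N,V^\star$ are almost surely distinct, then $\cov(\C_\alpha^+)\le1-\alpha+B_N/N$.
\end{theorem}

The idea is to put the test point in the position of the deleted point. Given the resulting sample, the test point occupies each position with probability proportional to the weight of the point found there. Weighted conformal prediction needs only this property. All results of this section are proved in Appendix~\ref{app:coverage}.

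The same argument controls the set of \citet{plassier2024}, which deletes nothing. Denote it by $\C_\alpha^{\mathrm{all}}$. It is $\{y:S(x,y)>0\}$ with $U$ replaced by $1$.

\begin{corollary}\label{cor:all}
Assume H1, and that $V_1,\dots,V_N,V^\star$ are almost surely distinct. Then
\[
-\alpha\,\frac{B_N}{N}\le\cov(\C^{\mathrm{all}}_\alpha)-(1-\alpha)\le(2-\alpha)\,\frac{B_N}{N}.
\]
\end{corollary}

The error is $O(1/N)$ for bounded weights and $O(\sqrt{\log N}/N)$ for sub-Gaussian weights. Theorem~2.2 of \citet{plassier2024} gives $O(\sqrt{\log N/N})$ for the same set.

\paragraph{Approximate Weights.}
Let $\widehat w\ge0$ be a bounded function with $\int\widehat w\,\rmd\Pcal>0$, and let $\widehat\kappa(z)$ be a probability vector on $[N]$. Both may depend on the training data in any way. Define
\[
\widehat P^\star=\frac{\widehat w\cdot\Pcal}{\int\widehat w\,\rmd\Pcal},\qquad
B=\frac{\|\widehat w\|_\infty}{\int\widehat w\,\rmd\Pcal},\qquad
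\mathrm{R}=\tv(P^\star,\widehat P^\star),\qquad
\Delta=\sup_z\tv(\widehat\kappa(z),\kappa(z)).
\]
Under H2, $B$ and $\mathrm{R}$ are the quantities in \eqref{eq:old}. Let $\widehat J$, $\widehat\xi_k$, $\widehat S$ and $\widehat T$ be defined as above from $(\widehat w,\widehat\kappa)$. For $\theta\in[0,1]$, consider
\[
\widehat\C_\alpha(x)=\{y:\widehat T(x,y)>0\},\qquad
\widehat\C^{\,\theta}_\alpha(x)=\{y:\widehat S(x,y)>(\theta-\alpha)\|\widehat w\|_\infty\}.
\]
The second set replaces the deleted term by a constant, so it needs no estimate of $\kappa$. Neither set depends on the normalization of $\widehat w$.

\begin{theorem}\label{thm:approx}
Assume H1. Then
\begin{equation}\label{eq:del}
\bigl|\cov(\widehat\C_\alpha)-(1-\alpha)\bigr|\le\mathrm{R}+\min(1,2\Delta)\,\frac BN,
\end{equation}
and, for every $\theta\in[0,1]$,
\begin{equation}\label{eq:theta}
-\mathrm{R}-\theta\,\frac BN\le\cov(\widehat\C^{\,\theta}_\alpha)-(1-\alpha)\le\mathrm{R}+(1-\theta)\,\frac BN .
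\end{equation}
\end{theorem}

Both bounds are smaller than \eqref{eq:old} for all values of the parameters, and neither involves $n$ or the local sample sizes. The choice $\theta=1/2$ gives the error $\mathrm{R}+B/(2N)$. The choice $\theta=0$ gives coverage at least $1-\alpha-\mathrm{R}$, as for a single i.i.d.\ source. By \eqref{eq:del}, an error in the deletion rule costs only a multiple of $B/N$, so crude estimates of the distributions of small agents suffice for that step.

\paragraph{Empirical Weights.}
When $\widehat w$ is computed from $m$ target labels, $\mathrm{R}$ is typically of order at least $m^{-1/2}$. This term can be removed if the labels were kept out of training. Assume H2, and let $L_1,\dots,L_m$, $m\ge1$, be i.i.d.\ with law $P_Y^\star$ and independent of everything else. They can be obtained by setting aside some of the target's points.

Let $m_c$ be the number of these labels equal to $c$, let $N_c$ be the number of calibration points with label $c$, and put $\Obs=\{c:N_c\ge1\}$. The set $\C_\alpha^{\mathrm{emp}}(x)$ treats a candidate $y$ as follows.
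\begin{itemize}
\item If $y\in\Obs$, give each label $c\in\Obs$ the weight $(m_c+\ind{c=y})/N_c$. Delete a uniformly chosen calibration point with label $y$. Accept $y$ if the resulting statistic $T(x,y)$ in \eqref{eq:stat} is positive.
\item If $y\notin\Obs$, accept $y$ if $U>\alpha$.
\end{itemize}

\begin{theorem}\label{thm:emp}
Assume H1 and H2. Then $\cov(\C_\alpha^{\mathrm{emp}})=1-\alpha$.
\end{theorem}

This is an exact counterpart of the group-weighted method of \citet[Section~5.3]{bb2024}. It uses no knowledge of any label distribution.

\section{Private Federated Computation}\label{sec:private}

The statistic $\widehat T$ is a sum over calibration points, so it can be read from a noisy histogram without solving an optimization problem. Assume H2, and let $\widehat w$ and $\widehat\kappa$ be public functions of the label. For instance, they may come from the privatized training counts of \citet{plassier2023}.

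\paragraph{Dyadic representation.}
We round the score so that it takes values in $[2^d]$, with $d\ge1$. The bound \eqref{eq:del} allows ties, so it applies to the rounded score unchanged. Let $\mathcal D$ be the family of dyadic intervals of $[2^d]$, which has $d+1$ levels. Define
\[
\Phi(z)=\widehat w(z)\bigl(\ind{V(z)\in I}\bigr)_{I\in\mathcal D}.
\]
For $v\in[2^d]$, the set $\{v+1,\dots,2^d\}$ is a disjoint union of at most $d$ dyadic intervals. Let $a(v)\in\mathbb R^{\mathcal D}$ equal $1$ on these intervals, $U$ on $\{v\}$, $-\alpha$ on $[2^d]$, and $0$ elsewhere. Then
\begin{equation}\label{eq:dyadic}
\langle a(V(z)),\Phi(Z_k)\rangle=\widehat\xi_k(z),\qquad \|a(v)\|_2^2\le d+2 .
\end{equation}

\paragraph{One-round protocol.}
Given $\epsilon>0$ and $\delta\in(0,1)$, set
\[
\Lambda=\frac{4(d+2)\sqrt{\log(1/\delta)+\epsilon}}{\epsilon},\qquad
\sigma^2=\frac{\|\widehat w\|_\infty^2\Lambda^2}{2(d+2)}.
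\]
All the Gaussian variables below are independent.
\begin{enumerate}
\item The server announces the indices $\widehat J(y)$, $y\in\Y$. They do not depend on the calibration data.
\item Each agent sums $\Phi$ over its points and adds $\mathcal N(0,\sigma^2\mathrm{Id}/n)$ noise. Only the total $A$ of these vectors is revealed, through secure summation or a trusted server.
\item For each distinct announced index $j$, the owner of $Z_j$ also sends $A_j=\Phi(Z_j)+\mathcal N(0,\sigma^2\mathrm{Id})$.
\item Let $G\sim\mathcal N(0,1)$. With $v=V(x,y)$, the label $y$ belongs to $\widehat\C^{\mathrm{priv}}_\alpha(x)$ if
\begin{equation}\label{eq:noisy}
\bigl\langle a(v),A-A_{\widehat J(y)}\bigr\rangle+\widehat w(y)(U-\alpha)
+\sigma\sqrt{2\bigl(d+2-\|a(v)\|_2^2\bigr)}\;G>0 .
\end{equation}
\end{enumerate}
The last term in \eqref{eq:noisy} gives the noise the same variance for every candidate. As a result, the noise leaves the coverage almost unchanged.

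\section{Theoretical Guarantees}\label{sec:theory}

\paragraph{Accuracy.}
If $P^\star$ were known, one would use the oracle set
\[
\C^\circ_\alpha(x)=\{y:p^\circ(x,y)>\alpha\},\qquad
p^\circ(z)=\int h(V(z'),V(z))\,P^\star(\rmd z').
\]
The variable $p^\circ(Z^\star)$ is uniform on $[0,1]$. We measure the accuracy of a predictor by
\[
\dist(\C)=\PP\bigl(Y^\star\in\C(X^\star)\,\triangle\,\C_\alpha^\circ(X^\star)\bigr).
\]
This quantity also bounds the mean absolute deviation from $1-\alpha$ of the coverage conditional on the data. Put $\rho=\int w^2\,\rmd\Pcal=1+\chi^2(P^\star\|\Pcal)$.

\begin{theorem}\label{thm:oracle}
Assume H1.
\begin{enumerate}
\item[(i)] $\dist(\C_\alpha)\le8\sqrt{\rho/N}$.
\item[(ii)] If $\widehat w=w$, then $\dist(\widehat\C_\alpha^{\,\theta})\le8\sqrt{B/N}$ for all $\theta\in[0,1]$.
\item[(iii)] Under H2, $\dist(\C_\alpha^{\mathrm{emp}})\le7\sqrt{1/m+\rho/N}+3\sum_{y\in\Y}P_Y^\star(y)\,e^{-N\Pcal_Y(y)}$.
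\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. In (i) the effective sample size is $N/\rho$, however the data are spread among the agents. For related upper and lower bounds with a single i.i.d.\ source, see \citet{pournaderi2026} and \citet{isaev2026}.

\paragraph{Optimality.}
Theorem~\ref{thm:exact} uses the individual distributions through $\kappa$, whereas \eqref{eq:theta} does not. We now show that the term $B/N$ in \eqref{eq:theta} is the exact asymptotic price of this missing information.

Let $M\ge3$ and $B=B(M)\ge1$ be integers, and put $N=BM$ and $K=M^5$. Take $\mathcal X=\{0,1,2,\dots\}$, $\Y=\{0,\dots,K\}$ and $V(x,y)=x$. Let $\mathcal F_M$ be the class of federations of $N$ agents, each with one calibration point, that satisfy H1, H2 and
\[
P_Y^\star=\mathrm{Unif}([K]),\qquad \Pcal_Y=B^{-1}P_Y^\star+(1-B^{-1})\delta_0 .
\]
The target holds no calibration point. Throughout the class, $w(y)=B\,\ind{y\ge1}$. A predictor for $\mathcal F_M$ is an arbitrary randomized function of the calibration data. It sees which agent holds which point, and it may use $P_Y^\star$ and $\Pcal_Y$.

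\begin{theorem}\label{thm:lower}
Let $(\C_M)$ be predictors such that $\sup_{\mathcal F_M}\dist(\C_M)\to0$. Then
\[
\liminf_{M\to\infty}\ \frac NB\Bigl(\sup_{\mathcal F_M}\cov(\C_M)-\inf_{\mathcal F_M}\cov(\C_M)\Bigr)\ge1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every consistent predictor thus has worst-case coverage error at least $(1/2-o(1))B/N$. If it never undercovers, it overcovers by at least $(1-o(1))B/N$ in the worst case. By Theorem~\ref{thm:oracle}(ii) and \eqref{eq:theta}, the sets $\widehat\C^{\,1/2}_\alpha$ and $\widehat\C^{\,0}_\alpha$ with $\widehat w=w$ attain these two bounds. Some consistency condition is necessary, since returning $\Y$ with probability $1-\alpha$ and $\emptyset$ otherwise is exact. Theorem~\ref{thm:emp} is not contradicted: almost every label in $\mathcal F_M$ is unobserved, so $\C_\alpha^{\mathrm{emp}}$ is not consistent there.

\paragraph{Privacy and coverage of the protocol.}
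Two calibration samples are neighbors if they differ in the value of one point. The sample sizes are public.

\begin{theorem}\label{thm:private}
In the setting of Section~\ref{sec:private}, the release $(A,(A_j)_j)$ is $(\epsilon,\delta)$-differentially private. Let $\bar\alpha=\min(\alpha,1-\alpha)$ and define $\lambda$ by
\[
\frac1\lambda=\frac BN+\Bigl(\frac{B\Lambda}{\bar\alpha N}\Bigr)^2 .
\]
Under H1 and H2,
\[
\bigl|\cov(\widehat\C_\alpha^{\mathrm{priv}})-(1-\alpha)\bigr|
\le\mathrm{R}+\min(1,2\Delta)\,\frac BN+\frac{e^{-\lambda/2}}{\lambda}.
\]
If $(\widehat w,\widehat\kappa)=(w,\kappa)$, then $\dist(\widehat\C_\alpha^{\mathrm{priv}})\le8\sqrt{\rho/N}+4B\Lambda/N$, relative to the oracle set of the rounded score.
\end{theorem}

The proof is in Appendix~\ref{app:private}. With known label distributions and fixed $\alpha,B,d,\epsilon,\delta$, the coverage error is exponentially small in $N$ after one round. In comparison, Theorem~4.3 of \citet{plassier2023} assumes score densities bounded above and below, and their discussion takes about $N^4$ rounds to reach an error of order $\log N/N$.

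\section{An Example with Small Agents}\label{sec:example}

No sharper analysis of the subsampling method can make the sum over small agents in \eqref{eq:old} disappear. Let $\Y=\{0,1\}$ and $V(x,y)=x$. Let $X$ be uniform on $[0,1/2]$ given $Y=0$, and uniform on $[1/2,1]$ given $Y=1$. One agent holds $M$ points and has only label $0$. Another $M$ agents hold one point each and have only label $1$. The target holds one point and has uniform labels. Then $N=2M+1$ and $w\equiv1$.

\begin{proposition}\label{prop:example}
Let $t_0=(1-e^{-1/2})/(3/2-e^{-1/2})\approx0.440$ and $\alpha<t_0$. As $M\to\infty$, the coverage of the set in Theorem~2.2 of \citet{plassier2023} converges to $1-\alpha/(2t_0)<1-\alpha$.
\end{proposition}

\begin{proof}
That method draws multinomial counts $(\bar N^i)_i$ with $\lfloor N/2\rfloor=M$ trials and probabilities $(\pi_i)_i$, and keeps $N^i\wedge\bar N^i$ points of agent $i$. The large agent keeps $M/2+o(M)$ points on average. The $M$ small agents together keep on average
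\[
M\bigl[1-(1-1/N)^M\bigr]=(1-e^{-1/2})M+o(M).
\]
One trial changes either count by at most one, so both variances are at most $M$ by the Efron--Stein inequality. The retained fraction of label $1$ therefore tends to $t_0$ in probability. Hence the threshold, which lies in $[0,1]$, tends in probability to the solution $q$ of $2t_0(1-q)=\alpha$. Since $V^\star$ is uniform on $[0,1]$, the coverage equals the expected threshold.
\end{proof}

For $\alpha=0.1$ the limit is about $0.886$. The set $\C_\alpha$ has coverage $0.9$ for every $M$.

\section{Conclusion}

Deleting one calibration point makes conformal prediction with mixture weights exact for arbitrary independent agents. Without the agents' individual distributions, the optimal worst-case error of a consistent predictor is asymptotically $B/(2N)$.

Three limitations remain. The lower bound uses agents with one point and a growing label set, so smaller classes may allow smaller errors. The term $\mathrm{R}$ stays when the weights are estimated from the data that trained the score. Finally, our private protocol covers fixed public weights, and not the empirical weights of Theorem~\ref{thm:emp}.

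\appendix

\section{Coverage Guarantees}\label{app:coverage}

In the appendices, $J$, $\xi_k$, $S$, $T$ and $p^\circ$ without an argument are evaluated at $Z^\star$. Let $\mathbf Z=(Z_1,\dots,Z_N)$ and $W=\sum_kw(Z_k)$, so that $\E W=N$. Let $\widetilde{\mathbf Z}$ be $\mathbf Z$ with its $J$th entry replaced by $Z^\star$. For a sample $\mathbf z$, write $w_{\max}(\mathbf z)=\max_kw(z_k)$.

\subsection{The law of the statistic}

\begin{lemma}\label{lem:law}
Under H1, for every measurable $g\ge0$,
\[
\E\,g(\widetilde{\mathbf Z},T)=\frac1N\,\E\int_{-\alpha W}^{(1-\alpha)W}g(\mathbf Z,t)\,\rmd t .
\]
In particular, $\PP(T>0)=1-\alpha$, and $T$ has a density bounded by $1/N$.
\end{lemma}

\begin{proof}
The definitions of $w$ and $\kappa_k$ give
\[
\kappa_k(z)\,P^\star(\rmd z)=\kappa_k(z)w(z)\,\Pcal(\rmd z)=N^{-1}w(z)\,P_k(\rmd z).
\]
Hence, by independence, every measurable $f\ge0$ satisfies
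\begin{equation}\label{eq:sizebias}
\E f(J,\widetilde{\mathbf Z})
=\sum_{k=1}^N\int f(k,\mathbf z)\,\kappa_k(z_k)P^\star(\rmd z_k)\prod_{l\ne k}P_l(\rmd z_l)
=\frac1N\sum_{k=1}^N\E\bigl[w(Z_k)f(k,\mathbf Z)\bigr].
\end{equation}
Since $h(v,v)=U$, we have
\[
T=\sum_{l=1}^Nw(\widetilde Z_l)\bigl[h(V(\widetilde Z_l),V(\widetilde Z_J))-\alpha\bigr],
\]
and $U$ is independent of $(J,\widetilde{\mathbf Z})$. Put $W_>(v)=\sum_lw(Z_l)\ind{V_l>v}$ and $W_=(v)=\sum_lw(Z_l)\ind{V_l=v}$. Apply \eqref{eq:sizebias} and group the indices $k$ by the value of $V_k$:
\[
\E\,g(\widetilde{\mathbf Z},T)
=\frac1N\,\E\sum_{v}W_=(v)\int_0^1g\bigl(\mathbf Z,\,W_>(v)+uW_=(v)-\alpha W\bigr)\,\rmd u .
\]
The sum runs over the distinct values among $V_1,\dots,V_N$. Its term of index $v$ is the integral of $g(\mathbf Z,t-\alpha W)$ over $t\in[W_>(v),W_>(v)+W_=(v)]$. These intervals cover $[0,W]$ and have disjoint interiors, which proves the identity.

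Taking $g=\ind{t>0}$ gives $\PP(T>0)=(1-\alpha)\E W/N=1-\alpha$. Taking the indicator of a Borel set of values of $t$ gives the density bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:all}}

Lemma~\ref{lem:law} gives $\cov(\C_\alpha)=1-\alpha$. Let $T^+$ and $S^+$ be the statistics with $U$ replaced by $1$. Then $T^+\ge T$, so $\cov(\C^+_\alpha)\ge1-\alpha$. Without ties,
\[
T^+-T=S^+-S=(1-U)\,w(Z^\star)\in[0,w_{\max}(\widetilde{\mathbf Z})].
\]
Lemma~\ref{lem:law} gives $\PP(-w_{\max}(\widetilde{\mathbf Z})<T\le0)\le B_N/N$. This proves the theorem.

For the corollary, note that $S=T+\xi_J$ with $-\alpha w(Z_J)\le\xi_J\le(1-\alpha)w(Z_J)$. Given $(J,\widetilde{\mathbf Z},U)$, the deleted point $Z_J$ has law $P_J$. We may therefore realize it as $Z'_J$, where $\mathbf Z'$ is a copy of $\mathbf Z$ independent of $(J,\widetilde{\mathbf Z},U)$. Then
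\[
T-\alpha\,w_{\max}(\mathbf Z')\le S^+\le T+w_{\max}(\widetilde{\mathbf Z})+(1-\alpha)\,w_{\max}(\mathbf Z').
\]
Applying Lemma~\ref{lem:law} conditionally on $\mathbf Z'$ yields
\begin{gather*}
\PP\bigl(0<T\le\alpha\,w_{\max}(\mathbf Z')\bigr)\le\alpha B_N/N,\\
\PP\bigl(-w_{\max}(\widetilde{\mathbf Z})-(1-\alpha)w_{\max}(\mathbf Z')<T\le0\bigr)\le(2-\alpha)B_N/N .
\end{gather*}
Together with $\PP(T>0)=1-\alpha$, these give both bounds on $\PP(S^+>0)$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Rescale $\widehat w$ so that $\int\widehat w\,\rmd\Pcal=1$ and $\|\widehat w\|_\infty=B$. The predictors are independent of the test point. Changing its law from $P^\star$ to $\widehat P^\star$ therefore changes their coverage by at most $\mathrm{R}$. The vector $\kappa$ does not depend on the test law. It thus suffices to treat the case $\widehat w=w$, in which
\begin{equation}\label{eq:range}
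-\alpha B\le\xi_k\le(1-\alpha)B\qquad\text{for all }k .
\end{equation}

Since $S=T+\xi_J$, we have
\[
\{T>\theta B\}\subset\{S>(\theta-\alpha)B\}\subset\{T>-(1-\theta)B\}.
\]
Lemma~\ref{lem:law} now gives \eqref{eq:theta}.

For \eqref{eq:del} we prove a slightly stronger statement, which is used again in Appendix~\ref{app:private}. If $\zeta$ is a real variable independent of $(\mathbf Z,Z^\star,U,U')$, then
\begin{equation}\label{eq:kernel}
\bigl|\PP(\widehat T+\zeta>0)-\PP(T+\zeta>0)\bigr|\le\min(1,2\Delta)\,B/N .
\end{equation}
The variable $T+\zeta$ has a density bounded by $1/N$. By \eqref{eq:range}, $|\widehat T-T|\le B$. Hence $\PP(\widehat T+\zeta>0)$ lies between $\PP(T+\zeta>B)$ and $\PP(T+\zeta>-B)$, which gives the bound $B/N$.

Next, condition on $(\mathbf Z,Z^\star,U,\zeta)$. The difference of the two conditional probabilities is
\[
\sum_{k=1}^N\bigl(\widehat\kappa_k(Z^\star)-\kappa_k(Z^\star)\bigr)\ind{S-\xi_k+\zeta>0}.
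\]
Its absolute value is at most $\Delta$, and it vanishes when all the indicators agree. If they do not all agree, \eqref{eq:range} implies $|T+\zeta|\le B$. This event has probability at most $2B/N$, which proves \eqref{eq:kernel}. The case $\zeta=0$ is \eqref{eq:del}. \qed

\subsection{Proof of Theorem~\ref{thm:emp}}

Put $\widetilde q_c=(m_c+\ind{Y^\star=c})/(m+1)$. Condition on the calibration labels and on the vector $\widetilde q$. The points $Z_1,\dots,Z_N,Z^\star$ remain independent, and $Z_k$ has law $P_{X|Y}\times\delta_{Y_k}$. By exchangeability of $L_1,\dots,L_m,Y^\star$, the test point has law $P_{X|Y}\times\widetilde q$.

Condition further on $Y^\star\in\Obs$, when this event has positive probability. Then H1 holds for the conditional laws, with each calibration point regarded as an agent. The pooled label law is $(N_c/N)_c$. The likelihood ratio is therefore proportional to $\widetilde q_c/N_c$ on $\Obs$, and $\kappa_k(c)=\ind{Y_k=c}/N_c$. Up to a positive factor, these are the weights and the deletion rule that $\C_\alpha^{\mathrm{emp}}$ uses for the candidate $y=Y^\star$. By Theorem~\ref{thm:exact}, the conditional coverage is $1-\alpha$.

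Given $Y^\star\notin\Obs$, the conditional coverage is $\PP(U>\alpha)=1-\alpha$ as well. \qed

\section{Accuracy: proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{lemma}\label{lem:sign}
Let $p$ be uniform on $[0,1]$ and $\Gamma=p-\alpha+D_0+D_1+D_2$. Suppose that $|D_0|\le\gamma$, $\E[D_1^2\mid p]\le\nu^2$ and $\E|D_2|\le2\beta^2$, for constants $\gamma\ge0$ and $\nu,\beta>0$. Then
\[
\PP\bigl(\ind{\Gamma>0}\ne\ind{p>\alpha}\bigr)\le2\gamma+4\nu+4\beta .
\]
\end{lemma}

\begin{proof}
The indicators can differ only if $|p-\alpha|\le\gamma+|D_1|+|D_2|$. By Markov's inequality, $\PP(|D_2|>\beta)\le2\beta$. The variable $F=|p-\alpha|-\gamma-\beta$ has a density bounded by $2$, and $\PP(F\le0)\le2\gamma+2\beta$. Finally,
\[
\PP(0<F\le|D_1|)\le2\int_0^\infty\min(1,\nu^2/t^2)\,\rmd t=4\nu .
\]
Adding the three bounds proves the lemma.
\end{proof}

\paragraph{Parts (i) and (ii).}
We may assume $\rho<\infty$. Given $(Z^\star,U)$, the $\xi_k$ are independent. Their sum has mean $N(p^\circ-\alpha)$ and variance at most $\sum_k\E w(Z_k)^2=N\rho$. We take $D_0=0$, $D_1=N^{-1}\sum_k\xi_k-(p^\circ-\alpha)$ and $\nu^2=\rho/N$.

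For $\Gamma=T/N$, the remainder satisfies $N|D_2|\le w(Z^\star)+w(Z_J)$. We have $\E w(Z^\star)=\rho$. The index $J$ is independent of $\mathbf Z$, and $\PP(J=k)=\E w(Z_k)/N$ by \eqref{eq:sizebias}. Hence
\[
\E w(Z_J)=\frac1N\sum_k\bigl(\E w(Z_k)\bigr)^2\le\rho .
\]
Lemma~\ref{lem:sign} with $\beta^2=\rho/N$ gives (i).

For $\Gamma=[S-(\theta-\alpha)B]/N$, we have $|D_2|\le2B/N$. Since $\rho\le B$, the lemma gives (ii).

\paragraph{Part (iii).}
Write $q_c=P_Y^\star(c)$ and $\widehat q_c=m_c/m$. Condition on the calibration labels, which leaves $p^\circ$ uniform. Put
\[
\gamma=\sum_{c\notin\Obs}q_c,\qquad
\tau=\sum_{c\in\Obs}\frac{q_c^2}{N_c},\qquad
\beta^2=\frac1m+\frac\tau2 .
\]
For $c\in\Obs$, let $H_c\in[0,1]$ be the average of $h(V_k,V^\star)$ over the calibration points with label $c$. Set $\Gamma_0=\sum_{c\in\Obs}\widehat q_c(H_c-\alpha)$.

Given $(Z^\star,U)$, the $H_c$ are independent of each other and of $\widehat q$. The variable $H_c$ has variance at most $1/(4N_c)$ and mean
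\[
g_c=\int h(V(x,c),V^\star)\,P_{X|Y=c}(\rmd x).
\]
Since $p^\circ=\sum_{c\in\Y}q_cg_c$, the conditional mean of $\Gamma_0$ is within $\gamma$ of $p^\circ-\alpha$. The sum $\sum_{c\in\Obs}\widehat q_c(g_c-\alpha)$ is an average of $m$ i.i.d.\ variables in $[-\alpha,1-\alpha]$. By the law of total variance, the conditional variance of $\Gamma_0$ is at most
\[
\frac1{4m}+\sum_{c\in\Obs}\frac{q_c^2+q_c/m}{4N_c}\le\frac1{2m}+\frac\tau4=\frac{\beta^2}2 .
\]

On $\{Y^\star\in\Obs\}$, the true label is accepted if and only if
\[
\Gamma:=\sum_{c\in\Obs}\widetilde q_c(\widetilde H_c-\alpha)>0,
\]
where $\widetilde H_c$ is $H_c$ computed after the test point replaces the deleted one. Set $\Gamma=\Gamma_0$ on $\{Y^\star\notin\Obs\}$. The replacement changes only $H_{Y^\star}$, and by at most $1/N_{Y^\star}$. Also $\tv(\widetilde q,\widehat q)\le1/m$. Therefore
\[
|\Gamma-\Gamma_0|\le\ind{Y^\star\in\Obs}\,\frac{\widehat q_{Y^\star}}{N_{Y^\star}}+\frac2m,
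\]
whose expectation is $\tau+2/m=2\beta^2$. Apply Lemma~\ref{lem:sign} with $D_2=\Gamma-\Gamma_0$, and add the probability $\gamma$ of $\{Y^\star\notin\Obs\}$. The conditional probability of disagreeing with the oracle is at most $3\gamma+(4+2\sqrt2)\beta\le3\gamma+7\beta$.

It remains to average over the calibration labels. Each $N_c$ is a sum of independent Bernoulli variables with total mean $\mu_c=N\Pcal_Y(c)$, so $\E t^{N_c}\le e^{-\mu_c(1-t)}$ for $t\in[0,1]$. Thus $\E\gamma\le\sum_cq_ce^{-\mu_c}$, and for $\mu_c>0$,
\[
\E\,\frac{\ind{N_c\ge1}}{N_c}\le\E\,\frac2{N_c+1}=2\int_0^1\E t^{N_c}\,\rmd t\le\frac2{\mu_c}.
\]
Hence $\E\tau\le2\rho/N$, and Jensen's inequality gives $\E\beta\le\sqrt{1/m+\rho/N}$. \qed

\section{Lower bound: proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\eta=M^{-2}$. We use only federations in which agents $M+1,\dots,N$ hold the point $(0,0)$. Let $\varphi(z_1,\dots,z_M;z)$ be the probability that $\C_M$ accepts the candidate $z$ when the first $M$ agents hold $z_1,\dots,z_M$.

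\paragraph{Step 1: reduction to ranks.}
Let $\bar\varphi(x_1,\dots,x_M;x)$ be the average of
\[
\varphi\bigl((x_{s(1)},y_1),\dots,(x_{s(M)},y_M);(x,y_0)\bigr)
\]
over all permutations $s$ of $[M]$ and all tuples $(y_0,\dots,y_M)$ of distinct elements of $[K]$. It is symmetric in its first $M$ arguments. Color each set $I=\{i_0<\dots<i_M\}$ of positive integers by the vector
\[
\bigl(\lfloor\bar\varphi(I\setminus\{i_r\};i_r)/\eta\rfloor\bigr)_{r=0}^M .
\]
There are finitely many colors. Ramsey's theorem states that every finite coloring of the $(M+1)$-subsets of an infinite set is constant on the $(M+1)$-subsets of some infinite subset \citep{ramsey1930}. So there are an infinite set $\mathcal H$ and numbers $f_0,\dots,f_M\in[0,1]$ such that
\begin{equation}\label{eq:ramsey}
\bigl|\bar\varphi(I\setminus\{i_r\};i_r)-f_r\bigr|\le\eta
\qquad\text{for all such }I\subset\mathcal H\text{ and all }r .
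\end{equation}
Choose $\mathcal H_1,\mathcal H_2\subset\mathcal H$ of size $K$ with $\max\mathcal H_1<\min\mathcal H_2$.

\paragraph{Step 2: random federations.}
Fix $\ell\in[M]$. Draw a uniform subset $\mathcal A\subset[K]$ of size $\ell K/M$ and, independently, a uniform subset $\mathcal I\subset[M]$ of size $\ell$. Agents in $\mathcal I$ have labels uniform on $\mathcal A$. Agents in $[M]\setminus\mathcal I$ have labels uniform on $[K]\setminus\mathcal A$. The law of $X$ given $Y=y$ is uniform on $\mathcal H_1$ for $y\in\mathcal A$, uniform on $\mathcal H_2$ for $y\in[K]\setminus\mathcal A$, and $\delta_0$ for $y=0$.

Every label in $[K]$ has pooled probability $M/(NK)=1/(BK)$, so each realization belongs to $\mathcal F_M$. Let $c_\ell$ be the coverage averaged over $(\mathcal A,\mathcal I)$. It lies between $\inf_{\mathcal F_M}\cov(\C_M)$ and $\sup_{\mathcal F_M}\cov(\C_M)$.

Let $b=1$ if $Y^\star\in\mathcal A$, and $b=2$ otherwise. Then $\PP(b=1)=\ell/M$, and $b$ is independent of $(\mathcal A,\mathcal I)$. Let $E$ be the event that $Y_1,\dots,Y_M,Y^\star$ are distinct and that $X_1,\dots,X_M,X^\star$ are distinct. Given $b$, two labels coincide with probability at most $M/K$, and two features with probability at most $1/K$. Since $M\ge3$,
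\[
\PP(E^c\mid b)\le\binom{M+1}2\frac{M+1}K\le\eta .
\]

Given $(\mathcal I,b)$, the features are independent of the labels. Moreover, the law of the label vector, averaged over $\mathcal A$, is invariant under permutations of $[K]$. Thus, given $E$, $b$ and the features, the label vector is uniform on the tuples of distinct labels.

Let $r=\#\{k\le M:X_k<X^\star\}$. Because $\mathcal I$ is uniform, the law of $(X_1,\dots,X_M,X^\star)$ given $(E,b,r)$ is invariant under permutations of the first $M$ coordinates. The conditional mean of $\varphi$ therefore equals that of $\bar\varphi$, and \eqref{eq:ramsey} gives
\begin{equation}\label{eq:rank}
\bigl|\PP(Y^\star\in\C_M(X^\star)\mid E,b,r)-f_r\bigr|\le\eta .
\end{equation}
Given $E$, the rank $r$ is uniform on $\{0,\dots,\ell\}$ if $b=1$, and uniform on $\{\ell,\dots,M\}$ if $b=2$. Let $\underline f_\ell$ be the average of $f_0,\dots,f_\ell$, and let $\overline f_\ell$ be the average of $f_\ell,\dots,f_M$. We obtain
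\[
\bigl|Mc_\ell-\ell\,\underline f_\ell-(M-\ell)\,\overline f_\ell\bigr|\le2M\eta=2/M .
\]
Since $(\ell+1)\underline f_\ell+(M-\ell+1)\overline f_\ell=f_\ell+\sum_rf_r$, this reads
\begin{equation}\label{eq:cl}
\Bigl|Mc_\ell-\Bigl(\sum_{r=0}^Mf_r+f_\ell-\underline f_\ell-\overline f_\ell\Bigr)\Bigr|\le\frac2M .
\end{equation}

\paragraph{Step 3: use of consistency.}
Take $\ell=M$, for which the federation is not random. Given $(X^\star,U)$, the rank $r$ is binomial with $M$ trials and a success probability within $1/K$ of $1-p^\circ$. Hence $\E|r/M-(1-p^\circ)|\to0$. As $p^\circ$ is uniform, the events $\{r\le(1-\alpha)M\}$ and $\{p^\circ>\alpha\}$ differ by an event of vanishing probability.

Since $\dist(\C_M)\to0$, the same holds for $\{r\le(1-\alpha)M\}$ and $\{Y^\star\in\C_M(X^\star)\}$. It also holds conditionally on $E$, because $\PP(E)\to1$. Given $E$, the rank is uniform on $\{0,\dots,M\}$. So \eqref{eq:rank} yields
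\[
e_M:=\frac1{M+1}\sum_{r=0}^M\bigl|f_r-\ind{r\le(1-\alpha)M}\bigr|\longrightarrow0 .
\]

\paragraph{Step 4: two values of $\ell$.}
Let $u_M=\sqrt{e_M}+M^{-1/2}\to0$, and consider the windows
\[
\bigl[(1-\alpha-u_M)M,\ (1-\alpha)M\bigr]\quad\text{and}\quad
\bigl((1-\alpha)M,\ (1-\alpha+u_M)M\bigr].
\]
For large $M$ they lie in $[1,M]$, and each contains at least $u_MM-1$ integers. There are therefore $\ell$ in the first window and $\ell'$ in the second with
\[
\max(1-f_\ell,\ f_{\ell'})\le\frac{(M+1)e_M}{u_MM-1}\longrightarrow0 .
\]
Both $\ell/M$ and $\ell'/M$ tend to $1-\alpha\in(0,1)$, and $e_M\to0$. Hence $\underline f_\ell,\underline f_{\ell'}\to1$ and $\overline f_\ell,\overline f_{\ell'}\to0$. Subtracting the two instances of \eqref{eq:cl} cancels $\sum_rf_r$ and gives $M(c_\ell-c_{\ell'})\to1$. Since $M=N/B$, the theorem follows. \qed

\section{Differential privacy: proof of Theorem~\ref{thm:private}}\label{app:private}

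\paragraph{Privacy.}
We use the following property of the Gaussian mechanism \citep{bun2016}. Adding $\mathcal N(0,\sigma^2\mathrm{Id})$ to a vector with Euclidean sensitivity $D$ is $(\omega+2\sqrt{\omega L},\delta)$-differentially private, where $\omega=D^2/(2\sigma^2)$ and $L=\log(1/\delta)$.

Fix the announced indices, which do not depend on the data. The vectors $\Phi(z)$ have nonnegative entries and squared norm at most $\|\widehat w\|_\infty^2(d+1)$. So $\|\Phi(z)-\Phi(z')\|_2^2\le2\|\widehat w\|_\infty^2(d+1)$. Each point enters $A$ and at most one $A_j$. The concatenated release thus has $D^2\le4\|\widehat w\|_\infty^2(d+1)$, and
\[
\sqrt\omega\le\frac{\epsilon}{2\sqrt{L+\epsilon}}\le\sqrt{L+\epsilon}-\sqrt L .
\]
Therefore $\omega+2\sqrt{\omega L}\le\epsilon$.

\paragraph{Coverage.}
As in Appendix~\ref{app:approx}, at a cost of $\mathrm{R}$ we may assume $\widehat w=w$ and $\|w\|_\infty=B$. By \eqref{eq:dyadic}, the left-hand side of \eqref{eq:noisy} at the test point is $\widehat T+\zeta$. Given $(\mathbf Z,Z^\star,U,U')$, the noise $\zeta$ is a centered Gaussian with variance $2\sigma^2(d+2)=B^2\Lambda^2$. This law does not depend on the conditioning, so $\zeta$ is independent of $(\mathbf Z,Z^\star,U,U')$. By \eqref{eq:kernel}, it remains to evaluate $\PP(T+\zeta>0)$.

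The set $\{t\in[-\alpha W,(1-\alpha)W]:t>-\zeta\}$ has length
\[
(1-\alpha)W+\zeta-(\zeta-\alpha W)_++\bigl(-\zeta-(1-\alpha)W\bigr)_+ .
\]
The first two terms together have expectation $(1-\alpha)N$. By symmetry of $\zeta$, each positive part has expectation at most $\E(\zeta-\bar\alpha W)_+$, and they enter with opposite signs. Lemma~\ref{lem:law} gives
\[
\bigl|\PP(T+\zeta>0)-(1-\alpha)\bigr|\le N^{-1}\,\E(\zeta-\bar\alpha W)_+ .
\]
We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\sum_k\E w(Z_k)^2\le NB$. By independence, $\E e^{-tW}\le\exp(-tN+t^2NB/2)$ for $t>0$. Using $x_+\le e^{tx}/t$, we get
\[
\E(\zeta-\bar\alpha W)_+
\le\frac1t\exp\Bigl(-t\bar\alpha N+\frac{t^2}2\bigl(B^2\Lambda^2+\bar\alpha^2NB\bigr)\Bigr)
=\frac1t\exp\Bigl(-t\bar\alpha N+\frac{(t\bar\alpha N)^2}{2\lambda}\Bigr).
\]
At $t=\lambda/(\bar\alpha N)$ this equals $\bar\alpha Ne^{-\lambda/2}/\lambda$, which proves the coverage bound.

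\paragraph{Accuracy.}
Repeat the proof of Theorem~\ref{thm:oracle}(i) with $\zeta/N$ added to $D_1$. Then $\nu^2=\rho/N+B^2\Lambda^2/N^2$, so $\nu\le\sqrt{\rho/N}+B\Lambda/N$. The value of $\beta$ is unchanged, and Lemma~\ref{lem:sign} gives the stated bound. \qed

\end{document}
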